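# Pairwise desirability on a larger space: what it can represent and at what cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise probability; Desirable gambles; Marginalization; Comparative probability; Discounting; Extended formulations

**Abstract.** Pairwise desirability describes a credal set by bounds on ratios of probabilities of single states. This paper asks what these bounds can express when they are placed on a larger finite space and the original model is recovered by marginalization, or by an arbitrary linear map. Every credal set with finitely many extreme points has an exact representation of this kind. However, for large $n$ there are credal sets on $O(n)$ states, defined by $O(n)$ judgements $P(x)=P(y)$ and $P(x)=P(y)+P(z)$, whose exact representations all need at least $2^{n/7}$ states. This is optimal up to the constant in the exponent, and it remains true after discounting by any factor smaller than one. A corresponding optimal bound follows for extended formulations with two variables per inequality. The set of joint distributions of two uniform variables with $n$ values needs exactly $n\cdot n!$ states under marginalization, and $2^{\Omega(\sqrt n)}$ states under arbitrary linear maps.

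## 1. Introduction

Moral [1] studies imprecise probabilities [2] generated by gambles $I_x-bI_y$. These models extend the comparative probabilities on single states of [3]. They are preserved by conditioning and discounting, and their natural extension is a flow problem with gains. Linear programs over them belong to a class with specialized strongly polynomial algorithms [4].

Marginalization is not considered in [1]. Merging states can turn comparisons of two states into comparisons of many, which suggests a way of extending the model. Given a credal set, we can look for a pairwise model on a larger space that has it as a marginal. More generally, we can look for any linear translation of its gambles into gambles of a pairwise model. Is this always possible, and does a short assessment have a small pairwise representation?

We show that it is always possible for finitely generated credal sets on finite spaces. The cost, however, reaches its worst possible order as soon as one state may be compared with the union of two others. An assessment of size $s$ never needs more than $2^{O(s)}$ states, and some assessments of this simple type need $2^{\Omega(s)}$. The ratio bounds and the linear map may have arbitrary real coefficients. All the results concern exact representations.

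The question belongs to the theory of extended formulations [5]. Lower bounds for unrestricted formulations cannot answer it, because our credal sets already have short linear descriptions. The closest earlier work concerns other restricted models. Fiorini and Pashkovich [6] obtain bounds $2^{\Omega(\sqrt d)}$, in dimension $d$, for projections of uncapacitated flows without gains. Hertrich and Stargalla [7] give lower bounds for the Birkhoff polytope in a model of tropical circuits. We know of no published superpolynomial bound for formulations with two variables per inequality.

Our obstruction is a form of neighborliness. Such properties were used by Fawzi [8], Averkov [9] and Saunderson [10] to exclude lifts over products of small cones, and Turán's theorem already plays a role in [8]. Pairwise cones need not be such products, and we rely instead on their lattice structure and on an argument of Razborov [11] about submodular measures.

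Section 2 fixes the notation and Section 3 treats marginals. Section 4 proves the general obstruction. Section 5 derives the main result and its discounted version. Section 6 considers two variables with known marginals, Section 7 gives the consequence for linear programming, and Section 8 concludes.

## 2. Basic concepts and notation

All spaces are finite, and all credal sets are nonempty polytopes. We write $\operatorname{cone}(\mathcal C)$ for the set of nonnegative multiples of members of $\mathcal C$.

A *pairwise cone* on $W$ is a set $K\subseteq\mathbb R^W$ defined by $p\ge0$ and finitely many inequalities
$$a\,p(w)\ge b\,p(w'),\qquad a,b\ge0 .$$
The credal set of a pairwise specification generates such a cone. Conversely, take a nonzero pairwise cone and delete the states on which it vanishes. Let $b$ be the infimum of $p(w)/p(w')$ over its strictly positive elements, and put $t(w,w')=b^-$ in the notation of [1], or $0$ if $b=0$. This specification generates the cone, and it avoids sure loss by [1, Proposition 3].

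Two well-known facts will be used. Every face of a pairwise cone is a pairwise cone. Also, a pairwise cone is closed under the pointwise minimum $\wedge$ and maximum $\vee$ (see [12] for polyhedra with this property).

For a credal set $\mathcal C$ on $X$, consider the representations
$$\operatorname{cone}(\mathcal C)=\pi(K),\qquad K\text{ a pairwise cone on }W. \tag{1}$$

- $\operatorname{mar}(\mathcal C)$ is the least $|W|$ when $\pi$ is the marginalization along a map $W\to X$.
- $\operatorname{lin}(\mathcal C)$ is the least $|W|$ when $\pi$ is any linear map. In this case we call (1) a *linear reduction*.

Clearly $\operatorname{lin}\le\operatorname{mar}$. By polyhedral duality, (1) says that a gamble $g$ has nonnegative expectation throughout $\mathcal C$ if and only if $\pi^{\mathsf T}g$ has nonnegative expectation throughout $K$. So $\operatorname{lin}$ measures the best linear translation of almost desirability into a pairwise model.

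## 3. Marginals of pairwise models

**Proposition 1.** *If $P_1,\dots,P_k$ are the extreme points of $\mathcal C$, then*
$$\operatorname{mar}(\mathcal C)\le\sum_i|\operatorname{supp}P_i| .$$
*Equality holds if, for $i\ne j$, no member of $\mathcal C$ is supported in $\operatorname{supp}P_i\cap\operatorname{supp}P_j$.*

**Proof.** On $W=\{(i,x):P_i(x)>0\}$ impose $P_i(y)p(i,x)\ge P_i(x)p(i,y)$ for all pairs in the same block $i$. Each block is then a multiple of $P_i$, so the marginal cone is $\operatorname{cone}(\mathcal C)$.

Now take any marginal representation and $u_i\in K$ with $\pi(u_i)=P_i$. The vector $\pi(u_i\wedge u_j)$ belongs to $\operatorname{cone}(\mathcal C)$ and is at most $P_i\wedge P_j$. Under the hypothesis it is zero. Hence the $u_i$ have disjoint supports, and $|\operatorname{supp}u_i|\ge|\operatorname{supp}P_i|$. □

A credal set on $n$ states defined by $m$ linear inequalities has at most $2^{n+m}$ extreme points. Therefore
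$$\operatorname{lin}(\mathcal C)\le\operatorname{mar}(\mathcal C)\le n\,2^{n+m}. \tag{2}$$

Linear reductions can be exponentially smaller than marginal representations, so Proposition 1 gives no lower bound for them.

**Example 1.** Let $\mathcal C$ be given on $[n]=\{1,\dots,n\}$ by $P(x)\le1/k$, with $1\le k<n$. Its extreme points are the uniform distributions on $k$-sets, and Proposition 1 gives $\operatorname{mar}(\mathcal C)=k\binom nk$.

The classical encoding of $k$-sets by Young diagrams gives $\operatorname{lin}(\mathcal C)\le k(n-k)+1$. On $\{0\}\cup([k]\times[n-k])$ impose
$$p(0)\ge p(i,j),\qquad p(i+1,j)\ge p(i,j)\ge p(i,j+1)$$
wherever the terms are defined. This cone is generated by its nonzero $0/1$ points. They have $p(0)=1$ and row sums $\lambda_1\le\dots\le\lambda_k$. Put $\pi(I_0)=I_{[k]}$ and $\pi(I_{(i,j)})=I_{i+j}-I_{i+j-1}$. Such a point is sent to the indicator of $\{i+\lambda_i:i\in[k]\}$, and every $k$-set arises in this way.

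## 4. An obstruction to linear reductions

In this section $o,x,y,z$ are points of $\{0,1\}^n$. We write $\hat x=(1,x)\in\mathbb R^{1+n}$ and number the first coordinate $0$. For any three distinct points, the vectors $\hat x,\hat y,\hat z$ are linearly independent.

A cone $C\subseteq\mathbb R^X_{\ge0}$ is *4-neighborly over* $V\subseteq\{0,1\}^n$ if there are a linear map $\varphi:\mathbb R^X\to\mathbb R^{1+n}$ and points $c_x\in C$ with $\varphi(c_x)=\hat x$, for $x\in V$, such that
$$q\in C,\quad\operatorname{supp}q\subseteq\bigcup_{x\in S}\operatorname{supp}c_x\quad\Longrightarrow\quad\varphi(q)\in\operatorname{span}\{\hat x:x\in S\} \tag{3}$$
for every $S\subseteq V$ with $1\le|S|\le4$.

### 4.1. Two lemmas

The first lemma is due to Razborov [11]. We include the proof of the form that we need.

**Lemma 1.** *Let $\rho\ge0$ be a submodular function on the subsets of $\{0,1\}^n$ that vanishes on $\emptyset$ and on $\{0,1\}^n$. If $\rho\le L$ on every half-cube $\{x:x_h=b\}$, then a uniformly random subset $F$ satisfies $\mathbb E\rho(F)\le nL$.*

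**Proof.** Let $F_k$ be uniform among the subsets determined by the first $k$ coordinates, and let $e_k=\mathbb E\rho(F_k)$, so that $e_0=0$. Put $H_b=\{x:x_k=b\}$. With independent copies $G_0,G_1$ of $F_{k-1}$, we can write
$$F_k=(G_0\cap H_0)\cup(G_1\cap H_1)=(G_0\cup H_1)\cap(G_1\cup H_0).$$
In each expression, $\rho(F_k)$ is at most the sum of the values of $\rho$ on the two parts. Adding these inequalities and taking expectations gives
$$2e_k\le\sum_{b=0,1}\mathbb E\big[\rho(F_{k-1}\cap H_b)+\rho(F_{k-1}\cup H_b)\big]\le2e_{k-1}+2L.\qquad\square$$

The second lemma is the core of the argument. We show that the coefficients of triple intersections obey a formula of low rank. When its three arguments coincide, this formula has to be both one half and one third of the same nonzero number, except at a few points.

**Lemma 2.** *Let $I\subseteq\{0,1\}^n$ and $|W|=N$, and let $\mu$ be an additive map from subsets of $W$ to $\mathbb R^{1+n}$. Suppose that sets $B_x\subseteq W$, $x\in I$, satisfy $\mu(B_x)\neq0$ and*
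$$\mu(B_x\cap B_y\cap B_z)\in\operatorname{span}\{\hat x,\hat y,\hat z\}$$
*for all $x,y,z\in I$, not necessarily distinct. Then $|I|\le128(n+1)^4N^2$.*

**Proof.** For $x\notin\{y,z\}$, let $\alpha(x;y,z)$ be the coefficient of $\hat x$ in $\mu(B_x\cap B_y\cap B_z)$. It is symmetric in $y$ and $z$. Consider the matrix $M$ with rows $y\in I$, columns $(x,z)\in I^2$ with $x\ne z$, and entries $\alpha(x;y,z)$. The undefined entries, those with $y=x$, are set to zero.

*Step 1: a submodular function.* For $F\subseteq\{0,1\}^n$, let $\rho(F)$ be the rank of the submatrix with rows $y\notin F$ and columns $(x,z)$ with $x\in F$.

The number $\rho(F)+|F\cap I|$ is the rank of a set of columns of $[\mathrm{Id}\mid M]$: the identity columns indexed by $F\cap I$ and the columns $(x,z)$ with $x\in F$. This assignment preserves unions and intersections, so $\rho$ is submodular. It vanishes on the empty set and on the whole cube.

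Let $\ell_{h,b}$ be the linear functional whose value at $\hat v$ is $1$ if $v_h=b$ and $0$ otherwise, for $v\in\{0,1\}^n$. Take $F=\{v:v_h=b\}$, fix a column $(x,z)$ with $x\in F$, and let $y\notin F$ vary. Write $m_y=\mu(B_x\cap B_y\cap B_z)$.

- If $z_h\ne b$, then $\alpha(x;y,z)=\ell_{h,b}(m_y)$.
- If $z_h=b$, choose $j$ with $x_j\ne z_j$. The coefficient of $\hat y$ in $m_y$ is $\ell_{h,1-b}(m_y)$, and so
$$\alpha(x;y,z)=\ell_{j,x_j}(m_y)-\ell_{j,x_j}(\hat y)\,\ell_{h,1-b}(m_y).$$

The vector $m_y$ depends linearly on the numbers $I_{B_y}(w)$, $w\in W$. Hence every column is a combination of the $(n+1)N$ functions $y\mapsto I_{B_y}(w)$ and $y\mapsto y_jI_{B_y}(w)$. Lemma 1 gives $\mathbb E\rho(F)\le n(n+1)N$.

*Step 2: a formula of low rank.* Choose a nonsingular submatrix of $M$, with rows $y_1,\dots,y_r$ and columns $(x_1,z_1),\dots,(x_r,z_r)$, such that no $y_i$ equals any $x_j$. Take $r\ge0$ as large as possible.

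A random $F$ retains each of these rows and columns with probability $1/2$, and the retained rows are independent of the retained columns. Given $c$ retained columns, fix $c$ rows forming a nonsingular matrix with them. On average half of these rows are retained. Thus $\mathbb E\rho(F)\ge r/4$, and
$$r\le4n(n+1)N. \tag{4}$$

Let $I'$ be $I$ without the $x_j$ and the $y_i$. For $y\in I'$, let $\lambda_i(y)$ be the coefficients expressing row $y$ as a combination of the rows $y_i$ on the chosen columns. Take distinct $x,y\in I'$ and $z\in I\setminus\{x\}$. By maximality, adding row $y$ and column $(x,z)$ produces a singular matrix. Therefore
$$\alpha(x;y,z)=\sum_i\lambda_i(y)\,\alpha(x;y_i,z).$$
If also $z\in I'$, apply the same identity to $\alpha(x;y_i,z)=\alpha(x;z,y_i)$. We obtain, for $x,y,z\in I'$ with $x\notin\{y,z\}$,
$$\alpha(x;y,z)=\beta(x;y,z):=\sum_{i,j}\alpha(x;y_i,y_j)\lambda_i(y)\lambda_j(z). \tag{5}$$
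The function $\beta$ is defined on all of $(I')^3$, including the diagonal. It is a sum of $r^2$ products of functions of one argument.

*Step 3: the diagonal.* Let $\nu(x,y,z)$ be coordinate $0$ of $\mu(B_x\cap B_y\cap B_z)$. It is a sum of $N$ products of functions of one argument. Since $\mu(B_x)$ is a nonzero multiple of $\hat x$, we have $\nu(x,x,x)\ne0$. On $I'$ define
$$\Delta_2(x,y)=\nu(x,y,y)-\beta(x;y,y)-\beta(y;x,x),$$
$$\Delta_3(x,y,z)=\nu(x,y,z)-\beta(x;y,z)-\beta(y;x,z)-\beta(z;x,y).$$
Coordinate $0$ of a combination of vectors $\hat v$ is the sum of its coefficients. So, by (5), both functions vanish when their arguments are pairwise distinct.

Thus $\Delta_2$ is a diagonal matrix of rank at most $N+2r^2$. At most that many points satisfy $\Delta_2(x,x)\ne0$.

Next write $\Delta_3(x,y,z)=\sum_{t=1}^Da_t(x)b_t(y)c_t(z)$, with $D=N+3r^2$, and let $U=\{x:\Delta_3(x,x,x)\ne0\}$. Choose $Y\subseteq U$ such that the vectors $(b_t(y))_t$, $y\in Y$, span those indexed by $U$. Choose $Z\subseteq U\setminus Y$ such that the vectors $(c_t(z))_t$, $z\in Z$, span those indexed by $U\setminus Y$. Both sets can be taken of size at most $D$.

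If $x\in U\setminus(Y\cup Z)$, then $\Delta_3(x,x,x)$ is a combination of values $\Delta_3(x,y,z)$ with $y\in Y$ and $z\in Z$. These values are zero, a contradiction. Hence $|U|\le2D$.

Finally, $\Delta_2(x,x)=\Delta_3(x,x,x)=0$ would imply
$$\nu(x,x,x)=2\beta(x;x,x)=3\beta(x;x,x),$$
which is impossible because $\nu(x,x,x)\neq0$. Every point of $I'$ has therefore been counted. Using (4),
$$|I|\le2r+3N+8r^2\le128(n+1)^4N^2.\qquad\square$$

### 4.2. The general bound

**Proposition 2.** *Let $K$ be a pairwise cone on $N$ states and let $\pi$ be linear. If $\pi(K)\subseteq\mathbb R^X_{\ge0}$ is 4-neighborly over $V\subseteq\{0,1\}^n$, then*
$$|V|\le256\,(n+1)^5N^3 .$$

**Proof.** Put $\psi=\varphi\circ\pi$, and choose $u_x\in K$ with $\pi(u_x)=c_x$. For $S\subseteq V$ with $1\le|S|\le4$, define
$$K_S=\Big\{p\in K:\operatorname{supp}\pi(p)\subseteq\bigcup_{x\in S}\operatorname{supp}c_x\Big\}.$$
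We have $\pi(p\wedge p')+\pi(p\vee p')=\pi(p)+\pi(p')$, and all four terms are nonnegative. So the cone $K_S$ is closed under $\wedge$ and $\vee$. Since $(p-p')^+=p\vee p'-p'$, the linear space $K_S-K_S$ is closed under positive parts and absolute values. By (3), $\psi$ maps it into $\operatorname{span}\{\hat x:x\in S\}$.

For $o\neq x$ and $r>0$, let $B(o,x,r)=\{w:u_x(w)=r\,u_o(w)>0\}$. Suppose that $o\in S$, that $|S|\geq2$, and that $B=\bigcap_{x\in S\setminus\{o\}}B(o,x,r_x)$. For sufficiently large $L$,
$$u_oI_B=\Big(u_o-L\sum_{x\in S\setminus\{o\}}|u_x-r_xu_o|\Big)^+ .$$
Consequently,
$$\psi(u_oI_B)\in\operatorname{span}\{\hat x:x\in S\}. \tag{6}$$

Say that $o$ *sees* $x\neq o$ if, for some $r>0$, the coefficient of $\hat x$ in $\psi(u_oI_{B(o,x,r)})$ is nonzero. Let $d$ be the largest number of points seen by one point.

Suppose that neither of $o,x$ sees the other. For $B=B(o,x,r)=B(x,o,1/r)$ we have $u_xI_B=r\,u_oI_B$. Both coefficients of $\psi(u_oI_B)$ are then zero. Summing over $r$ gives $\psi(u_oI_{\{u_x>0\}})=0$.

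The matrix with entries
$$\psi_0\big(u_oI_{\{u_x>0\}}\big)=\sum_w\psi_0(I_w)\,u_o(w)\,I_{\{u_x>0\}}(w),\qquad o,x\in V,$$
has rank at most $N$ and has ones on the diagonal. On a set in which no point sees another, it is an identity matrix. Such a set therefore has at most $N$ points. The graph joining two points when one sees the other has at most $d|V|$ edges, so Turán's theorem gives
$$|V|\le(2d+1)N. \tag{7}$$

Now fix a point $o$ that sees $d$ points. For some coordinate $h$, a set $I$ of at least $d/n$ of these points satisfies $x_h\ne o_h$. For each $x\in I$, choose $B_x=B(o,x,r_x)$ witnessing that $o$ sees $x$.

The hyperplane $\{v\in\mathbb R^{1+n}:v_h=(1-o_h)v_0\}$ contains $\hat x$ for every $x\in I$, but not $\hat o$. Let $\mu(B)$ be the projection of $\psi(u_oI_B)$ onto this hyperplane along $\hat o$. By (6) and the choice of the $B_x$, Lemma 2 applies. Hence $d\le128\,n(n+1)^4N^2$, and (7) completes the proof. □

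## 5. Comparing one state with two

### 5.1. Locally consistent marginals

Let $\mathcal H$ be a family of subsets of $[n]$. Consider nonnegative variables $\xi_0,\dots,\xi_n$ and $\eta_{T,a}$, for $T\in\mathcal H$ and $a\in\{0,1\}^T$, subject to
$$\sum_a\eta_{T,a}=\xi_0,\qquad\sum_{a:\,a_i=1}\eta_{T,a}=\xi_i\quad(i\in T). \tag{8}$$
Up to scale, these are local distributions of binary variables that agree on their single-variable marginals.

For $v\in\{0,1\}^n$, define $c_v$ by $(\xi_0,\dots,\xi_n)=\hat v$ and by letting each $\eta_T$ be the point mass at $v|_T$. Let $\varphi$ be the projection onto $(\xi_0,\dots,\xi_n)$. If a solution of (8) satisfies the support condition in (3), then for each $T\in\mathcal H$ there are numbers $\lambda^T_v$ with
$$\xi_0=\sum_{v\in S}\lambda^T_v,\qquad\xi_i=\sum_{v\in S}\lambda^T_v\,v_i\quad(i\in T). \tag{9}$$

**Example 2.** Let $n\ge4$ and let $\mathcal H$ consist of all 4-sets. An element of $\operatorname{span}\{\hat v:v\in S\}$ is determined by coordinate $0$ and some three other coordinates. Applying (9) to the 4-sets containing these three proves (3), with $V=\{0,1\}^n$. The normalized solutions of (8) thus form an explicit credal set on $O(n^4)$ states with
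$$\operatorname{lin}\ge2^{n/3}\big/\big(256(n+1)^5\big)^{1/3}.$$

To reduce the number of states to $O(n)$, we use two standard random constructions. The first is of the type used for expander codes [13].

**Lemma 3.** *Let $\gamma=10^{-7}$ and $\varepsilon=\gamma/48$. For every sufficiently large $n$, there exist:*

*(a) a nonnegative integer matrix $A$, with $m=\lceil n/100\rceil$ rows, $n$ columns and all column sums equal to $4$, whose real kernel contains no nonzero vector with at most $\gamma n$ nonzero entries;*

*(b) a family $\mathcal H$ of $O(n)$ subsets of $[n]$, each of size at most $16$, such that any $16$ or fewer sets of size at least $\varepsilon n$ are all met by a single member of $\mathcal H$.*

**Proof.** (a) Each column chooses four rows independently and uniformly, and its entries count these choices. For $1\le s\le\gamma n$, the probability that some $s$ columns choose at most $2s$ different rows is at most
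$$\binom ns\binom m{2s}\Big(\frac{2s}m\Big)^{4s}\le\Big(\frac{4e^3ns}{m^2}\Big)^s\le10^{-s}.$$
These bounds sum to less than one, so we can choose $A$ for which this never happens. Any $s\le\gamma n$ columns then choose some row exactly once. That row excludes a kernel vector having exactly this support.

(b) Take the sets of entries of $\lceil16n\varepsilon^{-16}\rceil$ independent uniform 16-tuples. For 16 given sets of size at least $\varepsilon n$, repetitions allowed, each tuple meets all of them with probability at least $\varepsilon^{16}$. The probability of a failure for some choice of the sets is at most $2^{16n}e^{-16n}<1$. □

We can now prove the main result.

**Proposition 3.** *For every sufficiently large $n$ there is a credal set $\mathcal C$ on $O(n)$ states, defined by $O(n)$ judgements of the forms*
$$P(x)=P(y),\qquad P(x)=P(y)+P(z)$$
*involving distinct states, such that $\operatorname{lin}(\mathcal C)\ge2^{n/7}$.*

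**Proof.** Take $A$ and $\mathcal H$ from Lemma 3. For $v\in\{0,1\}^n$, the vector $Av$ has nonnegative integer entries with sum at most $4n$. For large $n$, it takes at most $\binom{4n+m}m\le(401e)^m\le2^{n/2}$ values. Hence there is $b$ such that
$$V=\{v\in\{0,1\}^n:Av=b\}$$
has at least $2^{n/2}$ elements. Let $C$ be the cone of nonnegative solutions of (8) and $A\xi=\xi_0b$, where $\xi=(\xi_1,\dots,\xi_n)$. It contains $c_v$ for every $v\in V$.

We check (3). Fix $S\subseteq V$ with $1\le|S|\le4$ and a point of $C$ satisfying the support condition. Partition $[n]$ into at most 16 classes according to the pattern $(v_i)_{v\in S}$. By (9), two indices in the same class have equal values of $\xi$ whenever they lie in a common $T\in\mathcal H$. By Lemma 3(b), no class can be split into two parts of size at least $\varepsilon n$ on which $\xi$ takes disjoint sets of values.

Let $J$ be a class with $|J|\ge3\varepsilon n$. Some level set $J'$ of $\xi$ in $J$ has at least $\varepsilon n$ elements. Otherwise, adding level sets one at a time would produce a part of size between $\varepsilon n$ and $2\varepsilon n$, and hence a forbidden split. The same prohibition gives $|J\setminus J'|<\varepsilon n$. In total, fewer than $48\varepsilon n=\gamma n$ indices lie outside the sets $J'$.

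Choose $T\in\mathcal H$ meeting every $J'$, and put $\zeta=\xi-\sum_{v\in S}\lambda^T_vv$. This vector is constant on each $J'$ and vanishes on $T$, so it has fewer than $\gamma n$ nonzero entries. Moreover, $A\zeta=\xi_0b-\xi_0b=0$. Lemma 3(a) gives $\zeta=0$, which proves (3).

It remains to shorten the equations. Each equates two sums of variables, with repetitions, and the total number of terms is $O(n)$. Add $\xi_0$ to both sides of each equation, so that no side is empty. Introduce a new variable for every partial sum on each side, and equate the two final sums. This gives $O(n)$ variables and equations of the stated forms.

The new variables are sums of old ones, so the new cone is still 4-neighborly over $V$. Let $\mathcal C$ consist of its points of total mass one. Proposition 2 gives
$$\operatorname{lin}(\mathcal C)^3\ge\frac{2^{n/2}}{256(n+1)^5},$$
and the result follows for large $n$. □

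By (2), only the constant in the exponent can be improved. The constants hidden in $O(n)$ are very large, and we have not tried to reduce them.

### 5.2. Discounting

The bound survives when the equalities are relaxed by discounting. For $0\le\delta<1$, the discounting of [1, Section 5] declares $g$ desirable when $(1-\delta)g^+-g^-$ was desirable. The expectation of the latter gamble under $p$ is the minimum of $\sum_xq(x)g(x)$ over $(1-\delta)p\le q\le p$. The discounted credal set $\mathcal C^\delta$ is therefore given by
$$\operatorname{cone}(\mathcal C^\delta)=\{q:(1-\delta)p\le q\le p\text{ for some }p\in\operatorname{cone}(\mathcal C)\}.$$

**Proposition 4.** *The credal set in Proposition 3 can be chosen so that $\operatorname{lin}(\mathcal C^\delta)\ge2^{n/7}$ for every $\delta\in[0,1)$.*

**Proof.** Start with a set $\mathcal C_0$ given by Proposition 3. Add a twin $x'$ for every state $x$, with the judgement $P(x')=P(x)$, and call the result $\mathcal C$. On $\operatorname{cone}(\mathcal C^\delta)$ we have
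$$q(x')\ge(1-\delta)p(x)\ge(1-\delta)q(x).$$
Consider the face where $q(x')=(1-\delta)q(x)$ for all original states $x$. On it, $q(x)=p(x)$ for all these states, and every $p$ occurs. So this face projects onto $\operatorname{cone}(\mathcal C_0)$.

In any linear reduction of $\mathcal C^\delta$, the preimage of this face is a face of $K$, and hence a pairwise cone on the same space. Thus $\operatorname{lin}(\mathcal C^\delta)\ge\operatorname{lin}(\mathcal C_0)$. □

## 6. Two variables with known marginals

Let $\mathcal F_n$ be the set of probabilities on $[n]\times[n]$ with both marginals uniform. Its extreme points are the permutation matrices divided by $n$, so Proposition 1 gives $\operatorname{mar}(\mathcal F_n)=n\cdot n!$.

For linear reductions we use a different method, based on the matching game of Raz and Wigderson [14]. In this game, Alice holds a permutation $\sigma$ of $[n]$, and Bob holds $A,B\subseteq[n]$ with $|A|+|B|=n+1$. They must find a cell $(i,\sigma(i))$ in $A\times B$. We use two published facts about public-coin protocols:

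- Deciding with bounded error whether two subsets of $[k]$ are disjoint requires $\Omega(k)$ bits [15].
- Two $k$-bit integers can be compared with error $\eta$ using $O(\log k+\log(1/\eta))$ bits [16].

The following lemma is the argument of [14], adapted to our version of the game.

**Lemma 4.** *Solving the game with error at most $1/10$ requires $\Omega(n)$ bits.*

**Proof.** Let $n=2k+1$, and let the players hold $x,y\in\{0,1\}^k$. Index rows and columns by $([k]\times\{0,1\})\cup\{*\}$. Alice maps $(i,a)$ to $(i,a\oplus x_i)$ and fixes $*$. Bob puts $*$ in both $A$ and $B$, and puts every $(i,0)$ in $A$. He puts $(i,1)$ in $B$ if $y_i=1$, and in $A$ otherwise. For even $n$, add one fixed point of $\sigma$, placed in $A$ only.

The valid cells are $(*,*)$ and one cell for each $i$ with $x_i=y_i=1$. The players apply public random permutations to the rows and to the columns. Given the resulting input, the position of $(*,*)$ is uniform among the valid cells. The protocol therefore returns it with probability at least $0.9$ if $x,y$ are disjoint, and at most $0.6$ otherwise. A constant number of repetitions decides disjointness. □

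**Proposition 5.** $\operatorname{lin}(\mathcal F_n)\ge2^{\Omega(\sqrt n)}$.

**Proof.** Take a linear reduction with $N$ states. Counting dimensions gives $N\ge n$. After deleting null states, $K$ is given by $p\ge0$ and at most one inequality $p(w)\ge b\,p(w')$, $b>0$, for each ordered pair of states.

By Farkas' lemma, each functional $\pi(p)_e$ is a nonnegative combination of the slacks of these inequalities, including those of $p\geq0$. Fix such a combination for every cell $e$, and give the label $e$ to the inequalities with positive coefficient. For $p\in K$, we have $\pi(p)_e=0$ exactly when all inequalities labelled $e$ are tight.

Fix in advance a preimage $u\in K$ of each permutation matrix. Alice uses the one for $\sigma$. Bob adds to the system the reverse of every inequality with a label in $A\times B$, obtaining a cone $K'$. Every member of $\mathcal F_n$ gives positive probability to $A\times B$, so $\pi(K')=\{0\}$. If the players find an added inequality violated by $u$, any of its labels in $A\times B$ is a valid answer.

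Alice names an inequality labelled $(1,\sigma(1))$ that is strict at $u$. Write it as $p(w)\ge b\,p(w')$, now allowing $b=0$. Then $u(w)>b\,u(w')\geq0$, whereas equality holds throughout $K'$.

Bob draws an arc $v\to v'$ of gain $c$ for each inequality $p(v')\ge c\,p(v)$, $c>0$, of his system. The gain of a walk is the product of the gains of its arcs. He calls $v$ *blocked* if he added $p(v)\le0$. There are two cases.

- Some state $v$ reachable from $w$ is blocked or lies on a simple cycle of gain greater than one. Bob names it, and Alice says whether $u(v)=0$. If so, Bob selects a simple path from $w$ to $v$. If not, either $v$ is blocked and the game is solved, or he selects the cycle, starting at $v$.
- Otherwise, let $g(v)$ be the largest gain of a walk from $w$ to $v$, or zero if there is none. Then $g\in K'$ and $g(w)=1$, so $b\,g(w')=1$. Bob selects a simple path from $w$ to $w'$ of gain $1/b$.

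Unless the game is already solved, Bob now has a walk $v_0,\dots,v_k$, with $k\le N$ and cumulative gains $\gamma_0=1,\gamma_1,\dots,\gamma_k$, such that
$$u(v_0)>0,\qquad u(v_k)<\gamma_ku(v_0).$$
Binary search along the walk, as in [17], finds $i$ with $u(v_i)\ge\gamma_iu(v_0)$ and $u(v_{i+1})<\gamma_{i+1}u(v_0)$. The corresponding inequality is violated by $u$, so it is an added one.

The search has $O(\log N)$ steps. In each, Bob names $v_0$ and $v_i$, and the players compare $u(v_i)/u(v_0)$ with $\gamma_i$. Alice's number belongs to a publicly known list of at most $n!\,N^2$ numbers, so it suffices to compare positions in the sorted list. By [16], this takes $O(\log N)$ bits with error at most $N^{-2}$.

The game is thus solved with $O(\log^2N)$ bits and, for large $n$, with error below $1/10$. Lemma 4 gives $\log^2N=\Omega(n)$. □

## 7. Relationship with linear programming

Homogeneous inequalities with nonnegative variables and opposite signs may seem a narrow class. The main bound in fact extends to all systems with two variables per inequality. The proof uses the doubling of variables familiar from [18].

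**Proposition 6.** *For every sufficiently large $n$ there is a polytope $Q$ given by $O(n)$ inequalities, each with at most three variables and with coefficients and right-hand side in $\{0,\pm1\}$, with the following property. If $Q$ is an affine image of a polyhedron $R\subseteq\mathbb R^N$ defined by real inequalities with at most two variables each, then $N\ge2^{n/7-1}$.*

**Proof.** Take $Q=\operatorname{cone}(\mathcal C)\cap[0,1]^X$, with $\mathcal C$ as in Proposition 3. Choose a point of $R$ that is mapped to the origin. The tangent cone $R_0$ at that point is defined by homogeneous inequalities with at most two variables, and it is mapped linearly onto $\operatorname{cone}(\mathcal C)$.

Each of these inequalities can be written as $\sigma r_i\ge t\,\tau r_j$, with $t>0$ and signs $\sigma,\tau$. An inequality in one variable is written as $\sigma r_i\ge-\sigma r_i$. Define a pairwise cone $K$ on $[N]\times\{\pm1\}$ by imposing, for each of them,
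$$p(i,\sigma)\ge t\,p(j,\tau),\qquad t\,p(j,-\tau)\ge p(i,-\sigma).$$
Adding these two inequalities shows that $r_i=p(i,1)-p(i,-1)$ maps $K$ into $R_0$. The map is onto, since $r\in R_0$ is the image of $p(i,\sigma)=(\sigma r_i)^+$, which belongs to $K$. Hence $2N\ge\operatorname{lin}(\mathcal C)$. □

The exponent is again of optimal order. The polytope $Q$ has $2^{O(n)}$ vertices, and it is an affine image of the polytope $\{1\ge r_1\ge\dots\ge r_k\ge0\}$, a simplex, where $k+1$ is its number of vertices.

## 8. Conclusions and future work

On a sufficiently large finite space, pairwise comparisons can represent every finitely generated credal set. They cannot always do so economically. Comparing one state with the union of two already forces an exponential number of states, which is the same order as listing all extreme points. Neither arbitrary linear translations of the gambles nor discounting removes this cost. These are limits on representations, and they do not bound the running time of algorithms that work directly with the original assessment.

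Three questions remain open. We do not know whether Proposition 2 holds with three points in place of four. We have not determined the order of $\log\operatorname{lin}(\mathcal F_n)$. Finally, it would be useful to know how many states are needed when a fixed error in total variation is allowed.
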